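# Pay-off-dependent penalties make Bush–Mosteller learning cycle in zero-sum repeated games

Claude

*Autonomous unpublished manuscript*

We determine which linear Bush–Mosteller reward–penalty schemes with power-law steps learn every finite zero-sum game with random pay-offs. The classical scheme does not, however it is tuned. We construct a win–lose game with a unique saddle point in which this scheme converges, with positive probability, to a closed curve. Its long-run average duality gap is then as close as desired to the largest possible value. Cycling occurs in some game whenever the penalty depends on the pay-off at all. This leads to an exact criterion: the strategies converge with probability one in every game if and only if the penalty is a positive constant and the two design exponents satisfy $0<\delta<\gamma\le 1-\delta$. The averaged pay-offs of the classical scheme still converge to the value, so they conceal the failure.

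## 1. Introduction

In the linear model of Bush and Mosteller (1955) a player remembers only a probability vector. A reward moves this vector towards the action just used, and a penalty moves it towards the other actions. Without penalties one obtains the rule of Cross (1973), whose small-step limit is the replicator equation (Börgers and Sarin 1997). In a zero-sum game with a fully mixed saddle point that equation is conservative (Hofbauer 1996). A small penalty is meant to supply the missing friction.

Lakshmivarahan and Narendra (1982) showed, for two actions per player, that the resulting reward–$\varepsilon$-penalty scheme brings the expected strategies arbitrarily close to the optimal ones. Yazidi *et al.* (2023) and Hassan *et al.* (2022) studied a related scheme with 'artificial barriers'. The latter authors, pointing to Papavassilopoulos (1989), describe the passage to more than two actions as straightforward. Poznyak and Najim (2001) sought convergence with probability one in games of any size. For this purpose they regularized the pay-off and divided it by the probability of the chosen action, so their rule is no longer linear. Their work leaves open whether the linear model itself can learn an arbitrary zero-sum game.

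Later results suggest that it can. With decreasing penalties it solves the two-armed bandit problem (Lamberton and Pagès 2008). The replicator equation with a constant mutation rate is globally stable in every zero-sum game (Abe *et al.* 2022), and stochastic versions were analysed by Abe *et al.* (2023) and Bauer *et al.* (2024). The limit cycles found by Toupo and Strogatz (2015) involve a departure from the zero-sum condition. On the other hand, recent procedures with guarantees in all zero-sum games under bandit feedback are nonlinear (Cai *et al.* 2023, Fiegel *et al.* 2026).

We settle the question under the following assumptions.

**Assumption 1:** Each player observes only his or her own action and realized pay-off.

**Assumption 2:** Both players use the same linear scheme. The reward step is proportional to the pay-off, and the penalty step may be any bounded non-negative function of it.

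Our results are the following.

(i) For every non-constant penalty function there is a game in which the strategies converge to a cycle with positive probability, from every fully mixed initial state (theorem 1). This is the main result.

(ii) For the classical scheme and the barrier scheme the failure is as severe as possible: the average duality gap can be made arbitrarily close to 1 (corollary 1).

(iii) The schemes that learn every game are characterized exactly (theorem 2). The sufficiency part rests on an identity of Abe *et al.* (2022). The necessity part is the new one.

(iv) The averaged pay-offs and averaged strategies are nevertheless asymptotically optimal in games of any size (theorem 3).

The mechanism behind (i) is as follows. Penalties keep a small stock of probability on inferior actions. If the penalty depends on the pay-off, this stock oscillates with the pay-off. Our game uses the stock to slow down the opponent's learning just when the opponent is losing. This reverses the 'win or learn fast' principle of Bowling and Veloso (2002) and amplifies the oscillation.

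Section 2 states the problem. In §3 we construct a stable limit cycle of the averaged equations, and §4 collects three probabilistic lemmas. The theorems are proved in §5, and §6 discusses their limits.

## 2. Problem setting

**Definition 1:** A *game* is an array of probability laws $\mathcal L_{ij}$ on $[0,1]$, where $1\le i\le N_1$, $1\le j\le N_2$ and $N_1,N_2\ge2$. The matrix of their means is $A$, and its value is $v^*$.

At stage $n$, given the past $\mathcal F_{n-1}$, the players independently draw actions $i_n,j_n$ from mixed strategies $p_n,q_n$. Then $\xi_n$ is drawn from $\mathcal L_{i_nj_n}$. The first player receives $\xi_n$ and the second receives $1-\xi_n$.

We write $y_n=(p_n,q_n)$, $\mathbb E_n=\mathbb E\{\cdot\mid\mathcal F_{n-1}\}$ and $\Delta Z_n=Z_{n+1}-Z_n$. Positive constants $c,C$ may change from line to line.

**Definition 2:** The *duality gap* of $y=(p,q)$ is
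$$G(y)=\max_i(Aq)_i-\min_j(A^Tp)_j\in[0,1].\tag{1}$$
It vanishes exactly at the saddle points.

**Definition 3:** The *Bush–Mosteller scheme* with Borel penalty function $\kappa:[0,1]\to[0,1]$ is
$$p_{n+1}=p_n+\gamma_n\left[\xi_n(e_{i_n}-p_n)+\varepsilon_n\kappa(\xi_n)\left(\frac{\mathbf 1-e_{i_n}}{N_1-1}-p_n\right)\right].\tag{2}$$
Here $e_i$ is a unit vector and $\mathbf 1$ is the vector of ones. The second player uses (2) with $q_n,j_n,1-\xi_n,N_2$.

The classical reward–$\varepsilon$-penalty scheme has $\kappa(r)=1-r$. With $\varepsilon_n=1$ it is the operator that Poznyak and Najim (2001) normalize. The barrier scheme has $\kappa(r)=r$. A constant $\kappa$ is the extreme case of the over-penalization of Gadat *et al.* (2018), and has the same mean motion as the rule of Bauer *et al.* (2024).

**Assumption 3:** The initial strategies are fully mixed. The sequences $\gamma_n,\varepsilon_n$ are positive and deterministic, $\gamma_n(1+\varepsilon_n)<1$, and for all large $n$
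$$\gamma_n=\gamma_0n^{-\gamma},\qquad \varepsilon_n=\varepsilon_0n^{-\delta},\qquad \gamma,\delta\ge0.\tag{3}$$

The strategies then remain fully mixed.

**Definition 4:** The scheme is *universal* if $G(y_n)\to0$ with probability one in every game.

The problem is to find all universal schemes. The relevant range of exponents will be
$$0<\delta<\gamma\le1-\delta.\tag{4}$$

## 3. Averaged dynamics

Let $K^1_{ij}$ and $K^2_{ij}$ be the means of $\kappa(\xi)$ and $\kappa(1-\xi)$ under $\mathcal L_{ij}$. Then $\mathbb E_n\Delta y_n=\gamma_nF(y_n,\varepsilon_n)$, where $\dot y=F(y,\varepsilon)$ is the system
$$\dot p_i=p_i[(Aq)_i-p^TAq]+\varepsilon\left[\frac{p^TK^1q-p_i(K^1q)_i}{N_1-1}-p_i\,p^TK^1q\right]\tag{5}$$
together with the same equation for $q$, with $-A^T$ and $(K^2)^T$ in place of $A$ and $K^1$. We regard $F$ as a polynomial field on the affine hull of the strategy space.

### 3.1. Games with a three-action core

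Consider an $N\times N$ game with the following two properties.

(a) The subgame on three actions $0,+,-$ of each player, called the *core*, has a unique saddle point $(p^*,q^*)$, which is fully mixed in the core.

(b) Every other action $l$, of either player, earns $d_l>0$ less than the core actions against this saddle point.

Then $(p^*,q^*)$ is the unique saddle point of the whole game. Put $B_{ij}=A_{ij}-v^*$. Let $P,Q$ be the strategies $p,q$ conditioned on the core, and put $u=P^TBQ$. We use the coordinates
$$z=\big(\log(P_\pm/P_0),\ \log(Q_\pm/Q_0)\big)\in\mathbb R^4,$$
and write the probability of a non-core action $l$ as $\varepsilon x_l$. System (5) becomes the following system, which is smooth up to $\varepsilon=0$:
$$\begin{aligned}\dot z&=f(z)+\varepsilon\Big[\frac{g^c(z)}{N-1}+\sum_lx_lg^l(z)\Big]+O(\varepsilon^2),\\ \dot x_l&=-(d_l+w_l(z))x_l+\frac{K_l(z)}{N-1}+O(\varepsilon).\end{aligned}\tag{6}$$

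Here $f$ is the replicator field of the core, and $g^c$ depends on the core only. For a row $l$,
$$w_l=u-(BQ)_l-d_l,\qquad K_l=P^TK^1Q,$$
and $g^l$ changes $\log Q_j$ at the rate $(B^TP)_j-B_{lj}$. For a column $l$,
$$w_l=(B^TP)_l-u-d_l,\qquad K_l=P^TK^2Q,$$
and $g^l$ changes $\log P_i$ at the rate $B_{il}-(BQ)_i$. These rates are given up to a term common to the three core actions.

The fields $f$ and $g^l$ are divergence free in $z$, because each player's velocity depends only on the other player's coordinates. Let $\mathrm{KL}$ denote relative entropy and put $H=\mathrm{KL}(p^*\|P)+\mathrm{KL}(q^*\|Q)$. If $\log P_i$ changes at rates $R_i$, then $\mathrm{KL}(p^*\|P)$ changes at the rate $\sum_i(P_i-p_i^*)R_i$. Hence
$$\nabla H\cdot f=0,\qquad \nabla H\cdot g^l=w_l.\tag{7}$$
In particular, the orbits of $f$ are bounded.

Each $w_l$ is the derivative along $f$ of a smooth function. Indeed, $u$ is the derivative of $\mathrm{KL}(p^*\|P)$, and by (a) both $P-p^*$ and $Q-q^*$ are linear functions of $f(z)$. Thus $\int w_l\,dt$ is bounded along every orbit and vanishes over a closed one.

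Let $L$ be the Lipschitz constant of $f$. It is at most a fixed multiple of the largest core entry $|B_{ij}|$. We call the game a *core game* if, besides (a) and (b), we have $d_l>4L$ for all $l$.

With $z(t)$ the orbit of $f$ through $z$, define
$$\chi_l(z)=\int_0^\infty K_l(z(-t))\exp\Big(-d_lt-\int_{-t}^0w_l(z(s))\,ds\Big)dt.\tag{8}$$
The derivatives of $z(-t)$ of order at most three, with respect to $z$ and the matrix entries, are $O(e^{4Lt})$. So $\chi_l$ is of class $C^3$ in all these variables. Along $f$ it satisfies
$$\dot\chi_l=-(d_l+w_l)\chi_l+K_l.\tag{9}$$
The effective perturbation of the core is therefore
$$g=\frac1{N-1}\Big(g^c+\sum_l\chi_lg^l\Big).\tag{10}$$

### 3.2. Persistence of a closed orbit

Let $\mathcal C\subset\{H=h_0\}$ be a closed orbit of $f$, with period $T$ and multipliers $1,1,e^{\pm\mathrm i\vartheta}$, where $0<\vartheta<\pi$. By the implicit function theorem it continues to a family $\mathcal C_h\subset\{H=h\}$. Write $\langle\cdot\rangle_h$ for the time average over $\mathcal C_h$, and put
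$$M(h)=\langle\nabla H\cdot g\rangle_h,\qquad D=\langle\operatorname{div}g\rangle_{h_0}.$$
The next lemma adapts the classical Pontryagin–Melnikov method.

**Lemma 1:** Suppose that
$$M(h_0)=0,\qquad D<M'(h_0)<0.\tag{11}$$
Then for small $\varepsilon\ge0$ system (5) has a closed orbit $\mathcal C^\varepsilon$, smooth in $\varepsilon$, with $\mathcal C^0=\mathcal C$. Its return map has three simple eigenvalues near $1,e^{\pm\mathrm i\vartheta}$, of moduli at most $1-c\varepsilon$. The other eigenvalues are near the numbers $e^{-d_lT}$.

**Proof:** Take a section transversal to $\mathcal C$ with coordinates $(h,s)$, $s\in\mathbb R^2$, such that $\mathcal C_h$ meets it at $s=0$. The return map of (6) changes $h$ by $\varepsilon\mathcal M$, where $\mathcal M$ is smooth. At $\varepsilon=0$ its Jacobian in $(s,x)$ is block triangular, with eigenvalues $e^{\pm\mathrm i\vartheta}$ and $e^{-d_lT}$. So the fixed-point equations for $(s,x)$ can be solved smoothly in terms of $(h,\varepsilon)$.

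For $\varepsilon=0$ the solution is $s=0$, $x_l=\chi_l/(N-1)$. There $\mathcal M$ equals $M(h)$ times the period of $\mathcal C_h$. This function has a simple zero at $h_0$, which gives $\mathcal C^\varepsilon$.

Now put $v_l=x_l-\chi_l/(N-1)$. Then
$$\dot z=f+\varepsilon g+\varepsilon\sum_lv_lg^l+O(\varepsilon^2),\qquad \dot v_l=-(d_l+w_l)v_l+O(\varepsilon),$$
and $v=O(\varepsilon)$ on $\mathcal C^\varepsilon$. In the coordinates $(h,s,v)$ the derivative of the return map is block diagonal up to $O(\varepsilon)$. Its eigenvalue near 1 therefore agrees with its $(h,h)$ entry up to $O(\varepsilon^2)$:
$$\mu_0=1+\varepsilon TM'(h_0)+O(\varepsilon^2).$$

Let $\mu_1$ be the eigenvalue near $e^{\mathrm i\vartheta}$. The blocks of the variational equation that couple $z$ and $v$ are $O(\varepsilon)$. Hence, up to $O(\varepsilon^2)$, the product of the four multipliers $1,\mu_0,\mu_1,\bar\mu_1$ is the determinant of the fundamental matrix of the $z$ block alone. Liouville's formula gives $\mu_0|\mu_1|^2=1+\varepsilon TD+O(\varepsilon^2)$. Thus
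$$|\mu_1|^2=1+\varepsilon T(D-M'(h_0))+O(\varepsilon^2),$$
and (11) completes the proof. □

The attraction disappears as $\varepsilon\to0$, so we need a very accurate Lyapunov function.

**Lemma 2:** Assume (11). Let $k\ge4$, and suppose that $e^{\mathrm ij\vartheta}\ne1$ for $1\le j\le k$. Then, for $y$ near $\mathcal C$ and small $\varepsilon\ge0$, there is a smooth function $V(y,\varepsilon)$, uniformly comparable with $\operatorname{dist}(y,\mathcal C^\varepsilon)^2$, such that
$$\nabla_yV\cdot F\le-c_*\varepsilon V+CV^{k/2}.\tag{12}$$
The constant $c_*>0$ does not depend on $k$.

**Proof:** Let $\phi(y)\in\mathbb R/\mathbb Z$ be the time parameter, divided by $T$, of the point of $\mathcal C$ nearest to $y$. Near $\mathcal C$, the section $\{\phi=0\}$ is affine and $\dot\phi$ is close to $1/T$. Let $\Pi_\varepsilon$ be the return map of (5) on this section.

By lemma 1 there are affine coordinates $X=(s,v)$, $s\in\mathbb R^3$, smooth in $\varepsilon$ and centred at the fixed point, in which $D\Pi_\varepsilon(0)$ is block diagonal. They can be chosen so that the $s$ block has norm at most $1-c\varepsilon$ and is orthogonal for $\varepsilon=0$, while the $v$ block has norm at most $1-c$. For $\varepsilon=0$ the set $\{v=0\}$ is the invariant face on which only core actions are used.

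On that face $\Pi_0$ preserves $H$, and it preserves an area form on each level of $H$. We use Birkhoff's normal form (Siegel and Moser 1971, §23). Under our non-resonance condition, it gives a local complex coordinate $Z$, centred at the fixed point and smooth in the parameter $h$, such that the map changes $|Z|^2$ by $O(|Z|^k)$. A positive combination of $(H-h_0)^2$ and $|Z|^2$ therefore has a Taylor polynomial $E_0(s)=|s|^2+O(|s|^3)$ that is invariant on the face up to $O(|s|^k)$.

Let $\mathcal I$ be the space of polynomials in $X$ that vanish on $\{v=0\}$ and have terms only of degrees $3,\dots,k-1$. Modulo $O(|X|^k)$, the function $E_0\circ\Pi_0-E_0$ lies in $\mathcal I$, and composition with $\Pi_0$ acts on $\mathcal I$. This action is triangular with respect to degree. Its eigenvalues are products of multipliers that include some $e^{-d_lT}$, so none equals 1. We can thus add an element of $\mathcal I$ to $E_0$ and obtain a polynomial $E$ with $E\circ\Pi_0-E=O(|X|^k)$.

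By smoothness in $\varepsilon$,
$$E\circ\Pi_\varepsilon-E\le-c\varepsilon|s|^2+O(\varepsilon|X|^3+|X|^k).$$
The nonlinear part of the $v$ component of $\Pi_\varepsilon$ is $O(|X||v|+\varepsilon|X|^2)$. Hence, on a small neighbourhood, $U=E+|v|^2$ satisfies
$$\tfrac12|X|^2\le U\le2|X|^2,\qquad U\circ\Pi_\varepsilon-U\le-c\varepsilon U+CU^{k/2},$$
with $c$ independent of $k$.

It remains to extend $U$ off the section. Take a smooth probability density $\varrho$ that is positive exactly on $(-1,1)$. Lift $\phi$ to $\mathbb R$ along the orbit of $y$, and let $X_j$ be the point of this orbit with phase $j\in\mathbb Z$. Define
$$V=\sum_jU(X_j)\int_{j-1-\phi}^{j-\phi}\varrho(t)\,dt .$$
This is a convex combination of at most three values, each comparable with $\operatorname{dist}(y,\mathcal C^\varepsilon)^2$ with constants independent of $k$. Along the orbit,
$$\frac{dV}{d\phi}=\sum_j\varrho(j-\phi)\,[U(X_{j+1})-U(X_j)],$$
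which gives (12). □

### 3.3. A core with a slow oscillation

For $0<\theta<1/2$ and $0<\sigma\le\omega$, consider the core
$$P^TBQ=\omega(P_0-\theta)(Q_0-\theta)+\sigma(P_+-P_-)(Q_+-Q_-).\tag{13}$$
Its unique saddle point is $p^*=q^*=(\theta,\frac{1-\theta}2,\frac{1-\theta}2)$. Put
$$a=P_0-\theta,\quad b=Q_0-\theta,\quad \alpha=\frac{P_+-P_-}{1-P_0},\quad\beta=\frac{Q_+-Q_-}{1-Q_0}.$$
The field $f$ becomes
$$\begin{aligned}\dot a&=P_0(1-P_0)[\omega b-\sigma(1-Q_0)\alpha\beta],&\dot\alpha&=\sigma(1-Q_0)(1-\alpha^2)\beta,\\ \dot b&=-Q_0(1-Q_0)[\omega a-\sigma(1-P_0)\alpha\beta],&\dot\beta&=-\sigma(1-P_0)(1-\beta^2)\alpha.\end{aligned}\tag{14}$$

Near zero, $(a,b)$ rotates with frequency $\Omega=\omega\theta(1-\theta)$. On the slow time scale $(\alpha,\beta)$ approximately follows the matching pennies flow
$$\dot\alpha=(1-\alpha^2)\beta,\qquad\dot\beta=-(1-\beta^2)\alpha.\tag{15}$$
The orbits of (15) are the star-shaped curves $(1-\alpha^2)(1-\beta^2)=e^{-\ell}$. When $a=b=0$ we have $H=(1-\theta)\ell/2$. We write $[\,\cdot\,]$ for the time average over such an orbit.

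Fix $\theta,\omega$ and $h_0>0$, and let $\phi$ now be the clockwise polar angle of $(\alpha,\beta)$. Then $(\phi,h,a,b)$, with $h=H$, are coordinates near $\{a=b=0,\ H=h_0\}$. Moreover $\dot\phi=\sigma R$, where $R$ is smooth and positive. Set
$$a+\mathrm ib=\sigma\zeta,\qquad \zeta_0(\phi,h)=(1+\mathrm i)\frac{1-\theta}{\omega}\,\alpha\beta\Big|_{a=b=0}.$$

**Lemma 3:** Along some sequence $\sigma\downarrow0$, system (14) has a closed orbit $\mathcal C\subset\{H=h_0\}$ with $\cos\vartheta=1/4$. On its continuation $\mathcal C_h$, at $h=h_0$ and uniformly in $\phi$,
$$\zeta=\zeta_0+O(\sigma),\qquad\partial_h\zeta=\partial_h\zeta_0+O(\sigma).\tag{16}$$

**Proof:** By (14), $\dot\zeta=-\mathrm i\Omega(\zeta-\zeta_0)+O(\sigma)$. Dividing by $\dot\phi$ gives
$$\frac{d\zeta}{d\phi}=-\frac{\mathrm i}\sigma\varpi(\phi,h)(\zeta-\zeta_0)+E(\phi,h,\zeta,\sigma),$$
where $\varpi>0$ and $E$ is smooth up to $\sigma=0$. Matching the terms of orders $\sigma^0$ and $\sigma^1$ determines smooth periodic functions $\zeta_1,\zeta_2$ of $(\phi,h)$ such that $\psi=\zeta-\zeta_0-\sigma\zeta_1-\sigma^2\zeta_2$ satisfies
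$$\frac{d\psi}{d\phi}=-\frac{\mathrm i}\sigma\varpi\psi+\tilde E(\phi,h,\psi,\sigma).\tag{17}$$
Here $\tilde E$ is smooth, and both $\tilde E$ and $\partial_h\tilde E$ are $O(\sigma^2)$ at $\psi=0$.

Take $h=h_0$ and put $\Psi(\phi)=\int_0^\phi\varpi$. Multiplying $\psi$ by $e^{\mathrm i\Psi/\sigma}$ removes the large term of (17). By Gronwall's inequality, small solutions satisfy $|\psi(\phi)|\le C(|\psi(0)|+\sigma^2)$ on $[0,2\pi]$. Their fundamental matrices and the inverses of these are bounded uniformly in $\sigma$.

Write the linear part of $\tilde E$ at $\psi=\sigma=0$ as $c_1(\phi)\psi+c_2(\phi)\bar\psi$. After the multiplication, $c_2$ carries the factor $e^{2\mathrm i\Psi/\sigma}$, so integration by parts shows that it contributes $O(\sigma)$ to the fundamental matrix. Thus the return map sends 0 to $O(\sigma^2)$. On the disc $|\psi|\le\sigma$ its derivative is, up to $O(\sigma)$, multiplication by
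$$\mu=\exp\Big(-\mathrm i\Psi(2\pi)/\sigma+\int_0^{2\pi}c_1\,d\phi\Big).$$

There are intervals of $\sigma$, accumulating at 0, on which $\arg\mu$ sweeps out $[\pi/3,\pi/2]$. On them $|1-\mu|\ge\sqrt3/2$. The contraction principle then gives a fixed point $\psi=O(\sigma^2)$ that is continuous in $\sigma$.

The return map preserves an area form, so its derivative at this point has determinant 1. Hence $|\mu|=1+O(\sigma)$, and the trace is $2\cos\arg\mu+O(\sigma)$. In each interval close enough to 0 we can therefore choose $\sigma$ so that the trace is $1/2$.

Finally, $\partial_h\psi$ is a periodic solution of the variational equation with forcing $-\mathrm i\sigma^{-1}\psi\,\partial_h\varpi+\partial_h\tilde E=O(\sigma)$. The monodromy matrix is bounded, with trace $1/2$ and determinant 1. So $\partial_h\psi=O(\sigma)$, which proves (16). □

Since $1/2$ is not an algebraic integer, $e^{\mathrm i\vartheta}$ is not a root of unity.

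Time averages are averages in $\phi$ with weight $1/R$. So (16) shows that every $C^2$ function $J(\phi,h,\zeta,\sigma)$ satisfies
$$\langle J\rangle_h=[J(\phi,h,\zeta_0,0)]+O(\sigma)\tag{18}$$
at $h=h_0$, *and the same estimate holds for the first derivative in $h$*.

### 3.4. Construction of the game

**Lemma 4:** Let $r_0<r_1$, $\kappa(r_0)\ne\kappa(r_1)$ and $0<\eta<1$. There is a core game with pay-offs in $\{r_0,r_1\}$ and $0<A_{ij}<1$ that has a closed orbit $\mathcal C$ satisfying (11), with $\cos\vartheta=1/4$ and
$$\min_{\mathcal C}G>\tfrac12(1-\eta)(r_1-r_0),\qquad\langle G\rangle_{h_0}>(1-\eta)(r_1-r_0).\tag{19}$$

**Proof:** *Step 1: the actions.* Put $d=(r_1-r_0)/4$. A matrix $B$ with $|B_{ij}|<2d$ defines laws on $\{r_0,r_1\}$ with means $(r_0+r_1)/2+B_{ij}$. For these laws,
$$K^1_{ij}=\kappa_1+\kappa_1'B_{ij},\qquad K^2_{ij}=\kappa_2+\kappa_2'B_{ij},$$
with constants $\kappa_1\ge2d|\kappa_1'|>0$ and $\kappa_2\ge0$. Put $\lambda=\kappa_1'd/(2\kappa_1)$, so that $|\lambda|\le1/4$.

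We take the core (13) and add actions of the following kinds:
$$\begin{aligned}
&\text{rows of type I:}&(BQ)_l&=-d+(1-\lambda)(1-\theta)\omega b,\\
&\text{rows of type II:}&(BQ)_l&=-d+d(1-\theta)(Q_+-Q_-),\\
&\text{columns of type III:}&(B^TP)_l&=d+(1-\theta)\omega a,\\
&\text{two extra rows:}&(BQ)_l&=2d\{-\theta\pm(1-2\theta)(Q_+-Q_-)\},\\
&\text{two extra columns:}&(B^TP)_l&=2d\{\theta\pm(1-2\theta)(P_+-P_-)\}.
\end{aligned}$$
Entries between two non-core actions are zero. Type I will amplify the oscillation and type II will limit it. Type III absorbs the second player's penalties. The extra actions make the duality gap large.

We choose a level $\ell_0$ of (15), and then $\theta,\omega,\sigma,N$, in this order.

*Step 2: choice of $\ell_0,\theta,\omega$.* The flow (15) is invariant under $(\alpha,\beta)\mapsto(\beta,-\alpha)$. Since $(1-\alpha^2)^{-1}+(1-\beta^2)^{-1}\ge2e^{\ell/2}$, we get $[\beta^2/(1-\beta^2)]\ge e^{\ell/2}-1$. The positive ratio
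$$[\alpha^2\beta^2]\big/[\beta^2/(1-\beta^2)]$$
therefore tends to zero as $\ell\to\infty$. So its derivative is negative at arbitrarily large levels $\ell_0$.

As $\ell\to\infty$, we have $\max(|\alpha|,|\beta|)\to1$ uniformly on the orbit. The variable $\operatorname{artanh}\alpha$ moves with velocity $\beta$ and its amplitude tends to infinity. Hence the period tends to infinity, while the time per period spent in any fixed strip $|\alpha|\le c<1$ stays bounded. It follows that $[\,|\alpha|+|\beta|\,]\to2$.

Fix a level $\ell_0$ with negative derivative at which $|\alpha|+|\beta|$ has minimum above $1-\eta$ and average above $2(1-\eta)$. Put $\rho=(1-\theta)^2$, $h_0=(1-\theta)\ell_0/2$, and
$$\mathcal P(h)=\frac{(\kappa_1')^2\rho^2}{4\kappa_1}[\alpha^2\beta^2],\qquad\mathcal D(h)=\kappa_1\left[\frac{\rho^2\beta^2}{1-\rho^2\beta^2}\right].$$
For small $\theta$ we have $(\mathcal P/\mathcal D)'(h_0)<0$. The extra actions give
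$$G(P,Q)\ge2d\{(1-2\theta)(|P_+-P_-|+|Q_+-Q_-|)-2\theta\}.$$
So, for small $\theta$, the orbit of lemma 3 satisfies (19) once $\sigma$ is small. Fix such a $\theta$.

Next fix $\omega$ so small that, for $|\sigma|\le\omega$, we have $|B_{ij}|<2d$, $4L<2d\theta$, and $\sup|w_l|<d-4L$ for types I–III. For $\sigma>0$ the game is then a core game. For types I–III the last inequality shows that (8) is of class $C^3$ in $(z,\sigma)$ also at $\sigma=0$.

*Step 3: the drift of $H$.* By (7), an action $l$ contributes $M_l=\langle\chi_lw_l\rangle_h$ to $(N-1)M$. We claim that, at $h_0$ and together with first derivatives,
$$M_{\rm I}=\sigma^2\mathcal P+O(\sigma^3),\qquad M_{\rm II}=-\mathcal D+O(\sigma),\qquad M_{\rm III}=O(\sigma^3).\tag{20}$$

At $\sigma=a=b=0$ the core is at rest, so $\chi_l=K_l/(d+w_l)$. For type II this gives $w=-d\rho\beta$ and $\chi w=-\kappa_1\rho\beta/(1-\rho\beta)$. Formula (18) and the symmetry of (15) yield the second claim.

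For type I we have $\langle w\rangle_h=0$, so
$$M_{\rm I}=\sigma^2\Big\langle\frac{\chi-\kappa_1/d}\sigma\cdot\frac w\sigma\Big\rangle_h.$$
As functions of $(\phi,h,\zeta,\sigma)$, both numerators vanish at $\sigma=0$. Both quotients are therefore of class $C^2$, and (18) applies. At $\zeta=\zeta_0$,
$$u=\sigma\rho\alpha\beta+O(\sigma^2),\qquad w=u-(1-\lambda)(1-\theta)\omega b=\lambda u+O(\sigma^2).$$

At these points $\dot a,\dot b=O(\sigma^2)$ and $\dot\alpha,\dot\beta=O(\sigma)$. Also $\partial_\alpha\chi,\partial_\beta\chi=O(\sigma)$, because $\chi$ depends only on $(a,b)$ when $\sigma=0$. Hence $\dot\chi=O(\sigma^2)$, and (9) gives
$$\chi=\frac{\kappa_1+\kappa_1'u}{d+\lambda u}+O(\sigma^2)=\frac{\kappa_1}d+\frac{\kappa_1'}{2d}u+O(\sigma^2).$$
Since $\lambda\kappa_1'/(2d)=(\kappa_1')^2/(4\kappa_1)$, the first claim follows.

The same factorization applies to type III, with $\kappa_2$ in place of $\kappa_1$. There $w=(1-\theta)\omega a-u=O(\sigma^2)$ at $\zeta=\zeta_0$, which gives the third claim.

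*Step 4: the divergence.* We have $\operatorname{div}(\chi_lg^l)=\nabla\chi_l\cdot g^l$, and we evaluate this at $\sigma=a=b=0$. There $g^{\rm I}$ moves only $b$, with velocity $-(1-\lambda)(1-\theta)\Omega$. The field $g^{\rm III}$ moves only $a$, with velocity $(1-\theta)\Omega$. Linearizing (9), with $\dot a=\Omega b$ and $\dot b=-\Omega a$, gives
$$\partial_b\chi_{\rm I}=\frac{\kappa_1(1-\lambda)(1-\theta)\omega}{d^2+\Omega^2},\qquad\partial_a\chi_{\rm III}=-\frac{\kappa_2(1-\theta)\omega}{d^2+\Omega^2}.$$
Consequently, on $\mathcal C$,
$$\operatorname{div}(\chi_{\rm I}g^{\rm I}+\chi_{\rm III}g^{\rm III})=-\frac{(1-\theta)^2\omega\Omega\{\kappa_1(1-\lambda)^2+\kappa_2\}}{d^2+\Omega^2}+O(\sigma),\tag{21}$$
while $\operatorname{div}(\chi_{\rm II}g^{\rm II})=O(1)$.

*Step 5: choice of $\sigma$ and $N$.* Consider the field
$$g_\tau=(1-\tau)\chi_{\rm I}g^{\rm I}+\tau\chi_{\rm II}g^{\rm II}+\chi_{\rm III}g^{\rm III}.$$
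By (20), its value of $M(h_0)$ is a strictly decreasing affine function of $\tau$, which vanishes at some
$$\tau^*=\sigma^2\mathcal P(h_0)/\mathcal D(h_0)+O(\sigma^3)\in(0,1).$$
For $\tau=\tau^*$,
$$M'(h_0)=\sigma^2\mathcal D(h_0)\,(\mathcal P/\mathcal D)'(h_0)+O(\sigma^3).$$
This is negative and tends to zero with $\sigma$. By (21), $D$ tends to a negative constant. Fix a small $\sigma$ from lemma 3, so that $g_{\tau^*}$ satisfies (11).

Now take the core, the extra actions, $N-5$ columns of type III and $N-5$ further rows. The latter depend on a real number $t\in[0,N-5)$. Exactly $\lfloor t\rfloor$ of them are of type II. One is the convex combination of types I and II with weight $t-\lfloor t\rfloor$ on type II. The rest are of type I.

The value $M(h_0)$ is continuous in $t$. By (10), $g=g_{t/N}+O(1/N)$ in $C^1$ near $\mathcal C$, uniformly in $t$. For large $N$ we can therefore choose $t$ with $M(h_0)=0$ and $t/N\to\tau^*$. The strict inequalities in (11) then hold as well. □

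## 4. Properties of the adaptive algorithm

The first lemma is an exponential drift bound of the kind used by Hajek (1982).

**Lemma 5:** Let $Z_n$ and the events $\mathcal A_n$ be $\mathcal F_{n-1}$-measurable, and let $\nu>0$. Suppose that for $n\ge m$, on $\mathcal A_n$,
$$|\Delta Z_n|\le n^{-\nu},\qquad\mathbb E_n\Delta Z_n\le-n^\nu\,\mathbb E_n(\Delta Z_n)^2.\tag{22}$$
Then, for $\eta>0$,
$$\mathbb P\{\text{for some }n>m,\ \mathcal A_m,\dots,\mathcal A_{n-1}\text{ occur and }Z_n-Z_m\ge\eta\}\le e^{-\eta m^\nu}.$$

**Proof:** We have $e^t\le1+t+t^2$ for $|t|\le1$. Hence $\exp(m^\nu(Z_n-Z_m))$, stopped when $\mathcal A_n$ first fails, is a supermartingale. The maximal inequality gives the bound. □

**Lemma 6:** Assume (4), and let all entries of $K^1$ be positive. There is $c>0$ such that, whatever the second player does, with probability one $\min_ip_n(i)\ge c\varepsilon_n$ for all large $n$.

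**Proof:** Put $Y_t=\kappa(\xi_t)\mathbf 1\{i_t\ne i\}$. For large $t$,
$$p_{t+1}(i)\ge(1-2\gamma_t)p_t(i)+\frac{\gamma_t\varepsilon_tY_t}{N_1-1}.$$
Consider the $\lceil1/\gamma_n\rceil=o(n)$ stages preceding $n$. The product of the factors $1-2\gamma_t$ over them is bounded away from zero. If $p_t(i)\ge1/2$ at one of these stages, the claim follows.

Otherwise $\mathbb E_tY_t\ge\frac12\min K^1$ at all of them. By Azuma's inequality, outside an event of probability $e^{-c/\gamma_n}$ we then have $\sum Y_t\ge c/\gamma_n$, and so $p_n(i)\ge c\varepsilon_n$. The Borel–Cantelli lemma finishes the proof. □

When the bound of lemma 6 holds, (2) shows that the relative increment $t_n(i)=\Delta p_n(i)/p_n(i)$ satisfies
$$|t_n(i)|\le C\gamma_n/\varepsilon_n\to0,\qquad\mathbb E_nt_n(i)^2\le C\gamma_n^2/p_n(i).\tag{23}$$

The next lemma uses the distance-diminishing property of linear learning models (Norman 1972).

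**Lemma 7:** Let $\gamma<1$ and $0<A_{ij}<1$. Start the scheme at stage $m$ from two fully mixed states $y_m$ and $y_m'$. If $\operatorname{dist}(y_n',\mathcal C)\to0$ with positive probability, then the same is true of $y_n$.

**Proof:** Regard both sequences as functions of one record $(i_n,j_n,\xi_n)_{n\ge m}$. Let $\mathbb P$ and $\mathbb P'$ be the two laws of this record. By (2),
$$p_{n+1}-p_{n+1}'=\{1-\gamma_n(\xi_n+\varepsilon_n\kappa(\xi_n))\}(p_n-p_n'),$$
and similarly for $q$. Therefore $\mathbb E'\|y_n-y_n'\|_1\le4\prod_{m\le t<n}(1-c\gamma_t)$, which is summable. In particular $y_n-y_n'\to0$ almost surely under $\mathbb P'$.

We also have $\mathbb E'|p_n(i_n)/p_n'(i_n)-1|=\mathbb E'\|p_n-p_n'\|_1$, and similarly for $q$. Hence the likelihood ratios
$$\prod_{t=m}^n\frac{p_t(i_t)q_t(j_t)}{p_t'(i_t)q_t'(j_t)}$$
converge to a strictly positive limit almost surely under $\mathbb P'$. This limit is the density of the absolutely continuous part of $\mathbb P$ with respect to $\mathbb P'$. So every event of positive $\mathbb P'$-probability has positive $\mathbb P$-probability. □

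## 5. Convergence analysis

We can now prove the main result.

**Theorem 1 — Convergence to a cycle:** Let $r_0<r_1$, $\kappa(r_0)\ne\kappa(r_1)$ and $0<\eta<1$. There are a game with pay-offs in $\{r_0,r_1\}$ and a unique saddle point, and a closed curve $\mathcal C$, with the following properties.

(i) For every small $\varepsilon>0$, system (5) has an exponentially stable limit cycle within distance $O(\varepsilon)$ of $\mathcal C$.

(ii) For all design parameters satisfying (4) and all fully mixed initial strategies, with positive probability the limit set of $y_n$ is $\mathcal C$ and
$$\liminf_{n\to\infty}G(y_n)>\tfrac12(1-\eta)(r_1-r_0),\qquad\lim_{n\to\infty}\frac1n\sum_{t=1}^nG(y_t)>(1-\eta)(r_1-r_0).$$

(iii) For fixed exponents satisfying (4) with $\gamma+\delta<1$, statement (ii) holds, with a nearby curve, in every game of the same size whose pay-off laws are sufficiently close in total variation.

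**Proof:** Take the game of lemma 4. Statement (i) is lemma 1.

For (ii), choose $\nu>0$ with $4\nu<\min(\delta,\gamma-\delta)$. If $\gamma+\delta=1$, require also that $\nu<c_*\gamma_0\varepsilon_0/2$. In either case $\nu/n\le c_*\gamma_n\varepsilon_n/2$ for large $n$. Then choose $k$ with $(k/2-1)\nu>\delta$. This order of choices is legitimate because $c_*$ does not depend on $k$.

Take $V$ from lemma 2 and put $Z_n=n^\nu V(y_n,\varepsilon_n)$. On $\{Z_n\le1\}$, for large $n$, Taylor's formula and (12) give $|\Delta Z_n|\le Cn^\nu\gamma_n$ and
$$\begin{aligned}\mathbb E_n\Delta Z_n&\le-\Big(c_*\gamma_n\varepsilon_n-\frac\nu n\Big)Z_n+Cn^\nu\Big(\gamma_nn^{-k\nu/2}+\gamma_n^2+\frac{\varepsilon_n}n\Big)\\&\le-\tfrac12c_*\gamma_n\varepsilon_nZ_n+o(\gamma_n\varepsilon_n).\end{aligned}$$
The last step uses $1-\gamma\ge\delta>\nu$. Since also $n^{3\nu}\gamma_n^2=o(\gamma_n\varepsilon_n)$, condition (22) holds for large $n$ on $\mathcal A_n=\{1/4\le Z_n\le1\}$.

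Start the scheme at a large stage $m$, from a fully mixed point within distance $\varepsilon_m$ of $\mathcal C$. Then $Z_m\le Cm^\nu\varepsilon_m^2<1/4$. To exceed 1, the sequence $Z_n$ must rise by at least $1/2$ during an unbroken run of the events $\mathcal A_n$. By lemma 5, this has probability at most $\sum_{n\ge m}e^{-n^\nu/2}$, which tends to zero as $m\to\infty$.

If $Z_n$ never exceeds 1, then $\operatorname{dist}(y_n,\mathcal C)\to0$. Lemma 7 shows that this convergence has positive probability from every fully mixed state at stage $m$, and hence from the given initial state.

Now consider a block of $\lceil T/\gamma_n\rceil=o(n)$ stages starting at $n$. Within it the steps equal $\gamma_n(1+o(1))$. By Azuma's maximal inequality and the Borel–Cantelli lemma, the accumulated martingale noise in the block tends uniformly to zero with probability one.

On the event $\operatorname{dist}(y_n,\mathcal C)\to0$, Gronwall's inequality therefore shows that the block follows one full period of $\mathcal C$ with error $o(1)$. So the limit set is $\mathcal C$, and the block averages of $G$ tend to $\langle G\rangle_{h_0}$. Statement (ii) now follows from (19).

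For (iii), note that $\nu$ and $k$ depend only on the exponents. The matrices $A,K^1,K^2$ vary continuously with the laws. A nearby game is again a core game, the family $\mathcal C_h$ persists, and $M$ changes little in $C^1$. Its simple zero persists, together with the strict inequalities (11) and (19) and non-resonance up to order $k$. The proof of (ii) then applies unchanged. □

**Theorem 2 — Convergence with probability one:** Under assumption 3, the scheme is universal if and only if $\kappa$ is a positive constant and (4) holds. In that case $y_n$ converges to a saddle point with probability one.

**Proof:** *Sufficiency.* Put $c_r=\kappa/(N_r-1)$, $r=1,2$. The penalty term of (5) is now $\varepsilon c_1(1-N_1p_i)$. Let $\hat y(\varepsilon)$ be the unique saddle point of the strictly concave–convex function
$$p^TAq+\varepsilon c_1\sum_i\log p_i-\varepsilon c_2\sum_j\log q_j .$$
Its first-order conditions are $F(\hat y,\varepsilon)=0$. They imply that $G(\hat y)\le C\varepsilon$ and that all coordinates of $\hat y$ are at least $c\varepsilon$.

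The function $\hat y$ is bounded and semialgebraic, so it has a Puiseux expansion at 0. Hence $\hat y(\varepsilon_n)$ tends to a saddle point of $A$, with increments $O(n^{-1-c})$.

With sums over the coordinates of both players, put
$$W=\sum_i\hat y_i\log\frac{\hat y_i}{y_i},\qquad S=\sum_i\Big(\frac{\hat y_i}{y_i}+\frac{y_i}{\hat y_i}-2\Big)\ge W .$$
Write $S=S^1+S^2$, split by player. For fixed $\varepsilon$, along (5),
$$\begin{aligned}\dot W&=p^TA\hat q-\hat p^TAq-\varepsilon c_1\sum_i\Big(\frac{\hat p_i}{p_i}-1\Big)-\varepsilon c_2\sum_j\Big(\frac{\hat q_j}{q_j}-1\Big)\\&=-\varepsilon(c_1S^1+c_2S^2).\end{aligned}$$
The second line uses $F(\hat y,\varepsilon)=0$. This is the identity of Abe *et al.* (2022).

Let $W_n,S_n$ be the values at $(y_n,\varepsilon_n)$. Let $\mathcal B_n$ be the event that the bound of lemma 6 holds for both players at stage $n$. On $\mathcal B_n$ the motion of $\hat y$ changes $W$ by $O(n^{-1-c}\log n)=o(\gamma_n\varepsilon_n)$.

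Using (23), the bound $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, and $\sum\hat y_i/y_i\le S+C$, we obtain on $\mathcal B_n$
$$|\Delta W_n|\le C\gamma_n/\varepsilon_n,\qquad\mathbb E_n(\Delta W_n)^2\le C\gamma_n^2(1+S_n),$$
$$\mathbb E_n\Delta W_n\le-c\gamma_n\varepsilon_nS_n+C\gamma_n^2(1+S_n)+o(\gamma_n\varepsilon_n).$$

Fix $\eta>0$. On $\mathcal A_n=\mathcal B_n\cap\{W_n\ge\eta\}$, for large $n$, the drift is at most $-c\gamma_n\varepsilon_nS_n$, and (22) holds with $\nu=(\gamma-\delta)/2$.

Since $W_n\ge0$ and $\sum\gamma_n\varepsilon_n=\infty$, optional stopping and lemma 6 show that $W_n<\eta$ infinitely often. By lemma 5 and the Borel–Cantelli lemma, $W_n$ crosses from below $\eta$ to above $3\eta$ only finitely often. Thus $W_n\to0$, and Pinsker's inequality gives the convergence of $y_n$.

*Necessity.* If (4) holds and $\kappa$ is not constant, theorem 1 applies. If $\kappa\equiv0$, the process does not depend on $\varepsilon_n$, and we may take $\delta\ge2$. It therefore suffices to treat exponents that violate (4). They fall into four cases.

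*Case 1: $\gamma>1$.* We have $p_n(i)\ge p_1(i)\prod_t(1-\gamma_t(1+\varepsilon_t))>0$. So strictly dominated actions survive.

*Case 2: $\gamma\le1$, $\delta=0$ and $\kappa\not\equiv0$.* Take a $2\times2$ game whose second row is strictly dominated and whose laws all have an atom at a point where $\kappa>0$. For small $\eta$, formula (5) gives $\mathbb E_n\Delta p_n(2)\ge c\gamma_n$ on $\{p_n(2)\le\eta\}$. Since $\sum\gamma_n=\infty$, optional stopping shows that $p_n(2)>\eta$ infinitely often.

In the last two cases $\delta>0$. We use matching pennies with deterministic pay-offs $3/4$ and $1/4$. Let $H$ be the sum of the two relative entropies from its saddle point, so that $\nabla H\cdot F(\cdot,0)=0$.

*Case 3: $\gamma\le1/2$ and $\delta\ge\gamma$.* The function $H$ is strongly convex, and $|\Delta y_n|\ge c\gamma_n$ near the saddle point. Hence, on $\{H\le\eta\}$, for small $\eta$ and large $n$,
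$$\mathbb E_n\Delta H(y_n)\ge c\gamma_n^2-C\sqrt\eta\,\gamma_n\varepsilon_n\ge c\gamma_n^2/2 .$$
The value of $H$ on leaving this set is bounded, and $\sum\gamma_n^2=\infty$. By optional stopping, $H(y_n)>\eta$ infinitely often.

*Case 4: $1/2<\gamma\le1$ and $\gamma+\delta>1$.* On $\{H\le3\}$ the increments of $H$ are $O(\gamma_n)$, and their conditional means are $O(\gamma_n\varepsilon_n+\gamma_n^2)$, which is summable.

Suppose that $H(y_n)\to0$ almost surely. Then $H(y_m)<1$ with positive probability for large $m$. Repeated choice of the first actions drives $y_n$ to a vertex, so with positive probability $H(y_n)\in[1,2]$ for some $n\ge m$. If $m$ is large, Kolmogorov's inequality shows that $H$ then remains in $[1/2,3]$ forever with conditional probability at least $1/2$. This is a contradiction. □

**Corollary 1:** Neither the reward–$\varepsilon$-penalty scheme nor the barrier scheme is universal for any design parameters (3). For each of them and each $\eta\in(0,1)$ there is a win–lose game in which, under (4), the long-run average duality gap exceeds $1-\eta$ with positive probability.

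**Proof:** Apply theorems 1 and 2 with $r_0=0$ and $r_1=1$. □

The cycling cannot be seen in time averages. Let $\Phi_n,\bar p_n,\bar q_n$ be the averages of $\xi_t,p_t,q_t$ over $t\le n$.

**Theorem 3 — Convergence of the averages:** Assume (4), and let all entries of $K^1$ and $K^2$ be positive. Then, with probability one,
$$|\Phi_n-v^*|+G(\bar p_n,\bar q_n)=O(n^{-\delta}+n^{\gamma-1}\log n).$$

**Proof:** Fix a row $i$ and put $X_t=\gamma_t^{-1}\log(p_{t+1}(i)/p_t(i))$. By lemma 6, $|\log p_t(i)|=O(\log t)$. Summation by parts gives $\sum_{t\le n}X_t=O(n^\gamma\log n)$.

In the sums below we omit an initial segment and the stages at which the bound of lemma 6 fails. These stages are predictable and almost surely finite in number. At the others, (5) and (23) give
$$\mathbb E_tX_t\ge(Aq_t)_i-p_t^TAq_t+\frac{c\varepsilon_t}{p_t(i)}-C\varepsilon_t,\qquad\mathbb E_tX_t^2\le\frac C{p_t(i)}.$$
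Here we used $p^TK^1q-p_i(K^1q)_i\ge(1-p_i)\min K^1$ and $\gamma_t=o(\varepsilon_t)$.

Put $R_n=\sum_{t\le n}1/p_t(i)=O(n^2)$ and $\nu=(\gamma-\delta)/2$. The strong law for martingales gives
$$\sum_{t\le n}(X_t-\mathbb E_tX_t)=O(1+n^\nu\sqrt{R_n}).$$
Since $Cn^\nu\sqrt{R_n}-c\varepsilon_nR_n\le C'n^{2\nu}/\varepsilon_n=O(n^\gamma)$, we obtain
$$\sum_{t\le n}\{(Aq_t)_i-p_t^TAq_t\}\le O(n^{1-\delta}+n^\gamma\log n).$$

Replacing $p_t^TAq_t$ by $\xi_t$ costs $O(\sqrt{n\log n})$, which is absorbed because $\delta<1/2$. This bounds $\max_i(A\bar q_n)_i-\Phi_n$ from above at the stated rate. The same argument bounds $\Phi_n-\min_j(A^T\bar p_n)_j$. Since $v^*$ lies between this minimum and that maximum, the theorem follows. □

For the classical scheme the positivity assumption holds whenever $0<A_{ij}<1$, and in particular in the game of corollary 1.

## 6. Conclusion

A linear Bush–Mosteller scheme of the form (2), with suitable power-law steps, learns every zero-sum game exactly when it applies the same positive penalty after every outcome. The classical practice of penalizing only failures destroys this property. Two classical automata can earn the value on average while, at nearly all stages, each uses a strategy that a best reply would beat almost with certainty.

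We have not estimated the size of the game in theorem 1, and the least number of actions that permits cycling remains open. The probability of cycling is shown to be positive, and it tends to one for late starts close to the cycle. It is not claimed to be large from the uniform initial state. For constant steps we obtain a stable cycle of the averaged equations, but we do not determine the stationary distribution of the process.
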